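\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\op{\mathrm{op}}
\def\tr{\mathrm{tr}}
\def\K{\mathcal{K}}
\def\I{\mathcal{I}}

\begin{document}
\title{\Large\bf Panel regression with more factors\\ than individuals and time periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the panel data model of Beyhum and Gautier, the outcome and the regressors share both their factors and their factor loadings. We ask how many factors this model can hold before the regression coefficients can no longer be estimated. The answer can exceed both the number of individuals $N$ and the number of periods $T$. With i.i.d.\ errors, strong factors and $N=T$, the threshold is $N$ for one regressor and $3N/2$ for two. Below it, a two-step estimator based on the principal components of a Koszul flattening converges at rate $\sqrt{NT}$, and a bias-corrected version is asymptotically normal under Gaussian errors. Above it, no estimator is consistent over the same class of designs. For $K$ regressors, $N=T$, Gaussian designs and sufficiently strong factors, the threshold is $(K+1)N/2$.
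\end{abstract}

\section{Introduction}
The parameter of interest is $\beta\in\R^K$ in the model of \citet{BG},
\begin{equation}\label{model}
Y_{it}=\sum_{k=1}^K\beta_kX_{kit}+\sum_{j=1}^{r}\lambda_{ij}f_{tj}\delta_j+E_{it},\qquad
X_{kit}=\sum_{j=1}^{r}\lambda_{ij}f_{tj}\delta_{kj}+E_{kit},
\end{equation}
where $i\le N$, $t\le T$, and only $Y_{it}$ and $X_{kit}$ are observed. The same factors $f_{tj}$ and the same loadings $\lambda_{ij}$ enter every equation, with weights that depend on the variable. The number of factors $r$ may grow with $N$.

Estimators for panels with interactive fixed effects remove a low-rank matrix or a subspace of $\R^N$ or $\R^T$. The number of factors is fixed in \citet{Pesaran}, \citet{Bai} and \citet{MW}. \citet{Zhu} and \citet{AWZ} let a small number of factors be arbitrarily weak, and \citet{JW} let the number of fitted factors be $o(N\wedge T)$. \citet{BG} project out estimated factors and loadings, and their first step allows at most $\sqrt{N\wedge T}$ of each. We know of no result for $r\ge N\vee T$. In that case the factors typically span $\R^T$, the loadings span $\R^N$, and projecting out either leaves nothing.

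However, these projections use only part of \eqref{model}, namely that the common components have the same row and column spaces. The model says more: stacked together, they form a three-way array of rank at most $r$. This can remain a restriction when every slice has full rank. How many factors can the model hold?

We show that, for $N=T$, two regressors and strong factors, the answer is $3N/2$. More generally, we give an explicit $\sqrt{NT}$-consistent estimator below a threshold $\underline r$ and an impossibility result above a threshold $\overline r$. They also coincide when $K=1$ and when $N\ge KT$ or $T\ge KN$. For $N=T$ and every $K$, we have $\overline r=(K+1)N/2$, and we prove that this value is attained in Gaussian designs when the factors are strong enough. The price is that the errors are i.i.d., which is more than \citet{BG} require.

The matrix on which our estimator is based comes from algebraic complexity. \citet{Strassen} found the equations behind the value $3/2$ and studied the rank of a generic array, of which $\overline r$ is a statistical counterpart. \citet{LO} introduced the general flattenings. \citet{Persu} and \citet{KMW} use them to find the rank of a generic array, and the latter also to decompose it. These results concern arrays observed without error, and \citet{KMW} leave robustness open. Inference needs two further properties, which we establish up to the dimensional limit of the flattening. Its nonzero singular values have the largest possible order, and its null spaces retain a fixed share of the information on the covariance of the errors.

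Section \ref{sec:est} defines the estimator and Section \ref{sec:an} gives high-level conditions for its asymptotic normality. Section \ref{sec:many} verifies them when there are many factors. Section \ref{sec:lim} contains the matching limits and examples. The Appendix collects the proofs.

\medskip\noindent\textbf{Preliminaries.}
Throughout, $m=K+1$ is fixed, $N\to\infty$, $N/T$ is bounded away from $0$ and $\infty$, and $r=O(N)$. The constants $c,C>0$ do not depend on $N$, and w.p.a.~1 abbreviates ``with probability approaching 1''. We write $|\cdot|_2$ for the Euclidean norm of a vector, matrix or array, $|\cdot|_\op$ for the operator norm and $\sigma_q(\cdot)$ for the $q$th singular value. An array $W\in\R^m\otimes\R^N\otimes\R^T$ has $N\times T$ slices $W_0,\dots,W_K$ and cells $W_{\cdot it}\in\R^m$. We set $W(x)=\sum_kx_kW_k$. An $m\times m$ matrix acts on arrays cell by cell and keeps the same name when it does.

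\section{The estimator}\label{sec:est}
Let $Z=(Y,X_1,\dots,X_K)$ and $U=(E+\sum_k\beta_kE_k,E_1,\dots,E_K)$. Let $\lambda_j$ and $f_j$ be the columns of $\Lambda=(\lambda_{ij})$ and $F=(f_{tj})$, and let $d_j=(\delta_j+\sum_k\beta_k\delta_{kj},\delta_{1j},\dots,\delta_{Kj})^\top$. Then
$$Z=\Pi+U,\qquad \Pi=\sum_{j=1}^rd_j\otimes\lambda_j\otimes f_j.$$

\begin{assumption}\label{A:err}
The cells of $U$ are i.i.d.\ and independent of $\Pi$. Their law does not depend on $N$ and has mean zero, six finite moments and a positive definite covariance matrix $\Omega$. The error $E_{it}$ is uncorrelated with $E_{1it},\dots,E_{Kit}$.
\end{assumption}
It follows that $\beta=b(\Omega):=\Omega_{XX}^{-1}\Omega_{XY}$, in block notation. Conversely, any $\Omega$ and $d_1,\dots,d_r$ arise from a model \eqref{model} with $\beta=b(\Omega)$.

Choose $p\in\{0,\dots,K\}$ and let $A(x)$ be the matrix of the map $y\mapsto x\wedge y$ from $\bigwedge^p\R^m$ to $\bigwedge^{p+1}\R^m$. Its columns are indexed by the subsets $I\subset\{0,\dots,K\}$ of size $p$, its entry $(I\cup\{k\},I)$ is $(-1)^{\#\{l\in I:\,l<k\}}x_k$ for $k\notin I$, and its other entries are zero. For $x\neq0$ it has $\rho=\binom Kp$ nonzero singular values, all equal to $|x|_2$. The Koszul flattening is the isometry
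$$\K W=\rho^{-1/2}\sum_{k=0}^KA(e_k)\otimes W_k,$$
where $e_0,\dots,e_K$ is the canonical basis. Up to signs and ordering, $p=K$ and $p=0$ give the two unfoldings used by \citet{BG}, while $K=2$ and $p=1$ give
$$\K Z=\frac1{\sqrt2}\begin{pmatrix}0&X_2&-X_1\\-X_2&0&Y\\X_1&-Y&0\end{pmatrix}.$$
This matrix is three times as wide and tall as $Y$, but each factor adds at most two to the rank of $\K\Pi$.

In the first step, let $\widehat M_u$ and $\widehat M_v$ be the projectors which remove the first $\widehat q$ left and right singular vectors of $\K Z$, and define the operator
$$\widehat QW=\K^\top\big(\widehat M_u(\K W)\widehat M_v\big).$$
Because $\widehat Q$ mixes the slices, the second step is a variance components estimator, in the spirit of \citet{Rao}. For a symmetric operator $Q$ on arrays, define a symmetric matrix $S_Q(W)$ and a linear map $\I_Q$ on symmetric $m\times m$ matrices by
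$$\langle\Delta,S_Q(W)\rangle=\frac{\langle QW,\Delta QW\rangle}{NT},\qquad
\langle\Delta,\I_Q\Delta'\rangle=\frac{\tr(Q\Delta Q\Delta')}{NT}.$$
For nonrandom $Q$ we have $\E S_Q(U)=\I_Q\Omega$. This leads to
\begin{equation}\label{est}
\widehat\Omega=\I_{\widehat Q}^{-1}S_{\widehat Q}(Z),\qquad\widehat\beta=b(\widehat\Omega).
\end{equation}

The leading bias is quadratic in $\Omega$, so it can be removed by simulation and extrapolation \citep{CS}. Draw independent standard Gaussian arrays $G_1,\dots,G_N$. Recompute $\widehat\Omega$ on each $Z+\widehat\Omega^{1/2}G_l$, keeping $\widehat q$, and call the average $\overline\Omega$. The corrected estimator is
$$\widetilde\Omega=(5\widehat\Omega-\overline\Omega)/3,\qquad\widetilde\beta=b(\widetilde\Omega).$$

\section{Conditions for asymptotic normality}\label{sec:an}
Let $q$ be the rank of $\K\Pi$, and let $M_u$ and $M_v$ be the projectors on its left and right null spaces. Define $Q$ from them as $\widehat Q$ is defined from $\widehat M_u$ and $\widehat M_v$.

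\begin{assumption}\label{A:high}
There are $c>0$ and $\epsilon_N\to0$ such that, w.p.a.~1,
\begin{enumerate}[\textup{(}i\textup{)}]
\item $\sigma_q(\K\Pi)\ge\sqrt N/\epsilon_N$;
\item the eigenvalues of $\I_Q$ are at least $c$;
\item $\widehat q=q$.
\end{enumerate}
\end{assumption}
If (i) holds with $\epsilon_N\log N\to0$, then (iii) holds when $\widehat q$ counts the singular values of $\K Z$ above $\sqrt N\log N$.

For a fixed $\ell\in\R^K\setminus\{0\}$, let $\widehat\Delta=\I_{\widehat Q}^{-1}\nabla(\ell^\top b)(\widehat\Omega)$, the gradient being taken among symmetric matrices, and let $\widehat v=2\,\tr\big((\widehat Q\widehat\Delta\widehat Q\widehat\Omega)^2\big)/(NT)$.

\begin{theorem}[Rate and asymptotic normality]\label{T:an}
Under Assumptions \ref{A:err} and \ref{A:high},
$$\widehat\beta-\beta=O_P\big((NT)^{-1/2}+\epsilon_N^2\big).$$
If moreover the errors are Gaussian and $N\epsilon_N^3\to0$, then $c\le\widehat v\le C$ w.p.a.~1 and
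$$\sqrt{NT/\widehat v}\;\ell^\top(\widetilde\beta-\beta)\xrightarrow{d}\mathcal N(0,1).$$
\end{theorem}

\section{Designs with many factors}\label{sec:many}
We now turn to primitive conditions for Assumption \ref{A:high}.

\begin{assumption}\label{A:des}
\leavevmode
\begin{enumerate}[\textup{(}i\textup{)}]
\item The entries of $\Lambda$ and $F$ are independent with densities bounded by $C$, and $|\Lambda|_\op+|F|_\op\le C\sqrt N$ w.p.a.~1.
\item The $d_j$ are nonrandom and nonzero and, for some fixed invertible matrix $\Xi$,
$$\frac1r\sum_{j=1}^r\frac{\Xi d_jd_j^\top\Xi^\top}{|\Xi d_j|_2^2}\to\frac{I_m}m.$$
\end{enumerate}
\end{assumption}
In (i), the laws of the entries are unknown and may all differ. The matrices of means are arbitrary subject to the bound on the norm. Condition (ii) prevents the $d_j$ from concentrating on a subspace. It holds almost surely for draws from any density \citep{Tyler}.

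Let $s_N=\min_j|d_j|_2$. We call the factors strong if $s_N\ge c$. Each term of $\Pi$ then has norm at least of order $\sqrt{NT}$, as is usual, so the variance of the common component grows with $r$. Define
$$\underline r=\max_{0\le p\le K}\ \min\Big(\frac{mN}{p+1},\frac{mT}{m-p}\Big),$$
and let the estimator use a maximizing $p$.

\begin{theorem}[Many factors]\label{T:many}
Suppose that Assumption \ref{A:des} holds, $\limsup r/\underline r<1$ and $\sqrt Ns_N\to\infty$. Then $q=\rho r$ w.p.a.~1, and Assumption \ref{A:high} (i) and (ii) hold with $\epsilon_N=C/(\sqrt Ns_N)$.
\end{theorem}
Hence, with strong factors, $\widehat\beta$ is $\sqrt{NT}$-consistent below $\underline r$, without knowledge of $r$ or normality of the errors. Non-strong factors are also covered. Asymptotic normality under Gaussian errors needs only $N^{1/6}s_N\to\infty$, and consistency with known $r$ needs only $N^{1/2}s_N\to\infty$.

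\section{Limits on the number of factors}\label{sec:lim}
\subsection{Thresholds}
Call a pair $(\alpha,\alpha')$ admissible if $\alpha+\alpha'=m$ and either both are nonnegative integers or both belong to $\{3/2,5/2,\dots\}$. Let
$$\overline r=\min_{(\alpha,\alpha')\text{ admissible}}\ \max(\alpha N,\alpha'T).$$
Given the law of $\Pi$, write $P_\Omega$ for the law of $Z$ when the errors are Gaussian with covariance $\Omega$, and $\mathrm{TV}$ for the total variation distance.

\begin{theorem}[Impossibility]\label{T:imp}
Suppose that $\liminf r/\overline r>1$ and let $s_N\ge1$. There is a design satisfying Assumption \ref{A:des}, in which $|d_j|_2=s_N$ and the $\lambda_{ij}$ and $f_{tj}$ are Gaussian with bounded means and unit variances, such that for all fixed positive definite $\Omega,\Omega'$,
$$\mathrm{TV}(P_\Omega,P_{\Omega'})\le C|\Omega-\Omega'|_2/s_N^2+o(1).$$
The constant $C$ does not depend on $\Omega,\Omega'$. In particular, no estimator of $\beta$ is consistent for every $\Omega$, even if the $d_j$ and the laws of $\Lambda$ and $F$ are known.
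\end{theorem}
This is a minimax statement, because the means are chosen to be unfavourable. The next result shows that, for square panels and very strong factors, $\overline r$ is the exact threshold in the centred Gaussian design, whatever the number of regressors.

\begin{theorem}[Any number of regressors]\label{T:all}
Let $N=T$, let the $\lambda_{ij}$ and $f_{tj}$ be standard Gaussian, and let $d_j=\tau_N\bar d_j$, where the $\bar d_j$ have a fixed common density and all these variables are independent. Let the errors be Gaussian and fix $\Omega,\Omega'$. There is a sequence $\bar\tau_N$ such that the following holds whenever $\tau_N\ge\bar\tau_N$.
\begin{enumerate}[\textup{(}i\textup{)}]
\item If $\limsup r/N<(K+1)/2$, an estimator which uses only $Z$ and $r$ is $\sqrt{NT}$-consistent and, after studentization, asymptotically standard normal.
\item If $\liminf r/N>(K+1)/2$, then $\mathrm{TV}(P_\Omega,P_{\Omega'})\to0$.
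\end{enumerate}
\end{theorem}
The estimator in (i) is \eqref{est} with a nonlinear least-squares first step. We give neither an efficient algorithm for it nor a bound on $\bar\tau_N$.

\subsection{Examples}
\textbf{Example 1.} Let $K=2$ and $N/T\to1$. Taking $p=1$ and $\alpha=\alpha'=3/2$ gives $\underline r\sim\overline r\sim3N/2$. With $1.49N$ strong factors, $\beta$ is estimable at rate $\sqrt{NT}$ in every design satisfying Assumption \ref{A:des}. With $1.51N$, there is such a design in which it cannot be estimated consistently.

\medskip\noindent\textbf{Example 2.} Let $N\ge KT$. Taking $p=K$ and the pairs $(0,m)$ and $(1,K)$ shows that the threshold is $N\wedge(K+1)T$. The case $T\ge KN$ is symmetric. For $K=1$ this covers all shapes, and the threshold is $(N\vee T)\wedge2(N\wedge T)$. A second regressor is therefore needed to go beyond $N\vee T$.

\medskip\noindent\textbf{Example 3.} Let $N=T$ and $K\ge3$. Then $\underline r=(K+1)N/\lceil K/2+1\rceil$ exceeds $N$ but is smaller than $\overline r=(K+1)N/2$. Theorem \ref{T:all} closes this gap for very strong factors in Gaussian designs. We do not know whether $\overline r$ can be reached with bounded $s_N$.

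\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{equation}{0}
We write $\mathcal D(X)=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ for the symmetric dilation of a matrix $X$.

\subsection*{Proof of Theorem \ref{T:an}.}
Replace $\widehat q$ by $q$ and condition on a $\Pi$ satisfying (i) and (ii). All bounds are uniform in such $\Pi$. Put $\epsilon=\epsilon_N$, $\sigma=\sqrt N/\epsilon$ and $\|W\|=|\K W|_\op$. Then $|W|_2\le C\sqrt N\|W\|$. Also $\E\|U\|\le C\sqrt N$, since each slice has i.i.d.\ centred entries with a fourth moment \citep{Latala}.

\medskip\noindent\textbf{Expansion.}
Let the data be $\Pi+W$ with $\|W\|\le\sigma/4$, and let $R(z)=(z-\mathcal D(\K\Pi))^{-1}$. The first $q$ singular values of $\K(\Pi+W)$ are at least $3\sigma/4$ and the others are at most $\sigma/4$. Therefore
$$\sum_{k\ge0}\frac1{2\pi\mathrm i}\oint_{|z|=\sigma/2}z^lR(z)\big(\mathcal D(\K W)R(z)\big)^k\,dz$$
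equals $\mathrm{diag}(\widehat M_u,\widehat M_v)$ for $l=0$ and $\mathcal D(\widehat M_u\K(\Pi+W)\widehat M_v)$ for $l=1$. When $l=1$, the term $k=0$ vanishes and the term $k=1$ is $\mathcal D(M_u(\K W)M_v)$.

Viewed as a multilinear function of $W^1,\dots,W^k$, the $k$th term has operator norm at most $(\sigma/2)^{l-k}\prod_i\|W^i\|$. Its Euclidean norm obeys the same bound with any one $\|W^i\|$ replaced by $|W^i|_2$. With $x=\|W\|/\sigma$, the homogeneous parts $S_k$ of $S_{\widehat Q}(\Pi+W)$ and $\I_k$ of $\I_{\widehat Q}$ thus satisfy
\begin{gather*}
|S_k|_2\le C^kN^{-2}|W|_2^2x^{k-2},\qquad|\nabla S_k|_2\le C^kN^{-2}|W|_2x^{k-2}\qquad(k\ge2),\\
|\I_k|_2\le C^kx^k,\qquad|\nabla\I_k|_2\le C^kN^{-1/2}\sigma^{-1}x^{k-1}\qquad(k\ge1).
\end{gather*}
For the last bound, use $\widehat Q=\K^\top(\widehat M_u\otimes\widehat M_v)\K$, the inequality $|X\otimes X'|_2\le C\sqrt N|X|_2|X'|_\op$ and the Cauchy--Schwarz inequality for the trace. Inverting $\I_{\widehat Q}$ by a Neumann series around $\I_Q$ gives $\widehat\Omega=\sum_{k\ge2}\omega_k(W)$ for $x\le c$. Here $\omega_2=\I_Q^{-1}S_Q$, and $\omega_k$ is a homogeneous polynomial of degree $k$ such that, for all $W$,
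\begin{equation}\label{omega}
|\omega_k(W)|_2\le C^kN^{-2}|W|_2^2x^{k-2},\qquad|\nabla\omega_k(W)|_2\le C^kN^{-3/2}\|W\|x^{k-2}.
\end{equation}

\noindent\textbf{Proof of the rate.}
The quadratic term $\omega_2(U)$ has mean $\Omega$ and variance $O(N^{-2})$. By \eqref{omega}, $\sum_{k\ge4}\omega_k(U)=O_P(\epsilon^2)$.

Write an entry of $\omega_3(U)$ as a cubic form in the coordinates of $\Omega^{-1/2}U$, with symmetric coefficients $t_{abc}$, and let $\bar t_a=\sum_bt_{abb}$. At a standard Gaussian argument, the expected squared norm of its gradient is $9|\bar t|_2^2+18|t|_2^2$. This is at most $C\epsilon^2/N^2$ by \eqref{omega}. Under the true law, the Hoeffding decomposition over the cells bounds the variance by $C(|\bar t|_2^2+|t|_2^2)$. Only monomials within a single cell contribute to the mean. Applying \eqref{omega} to each of the $NT$ arrays which keep one cell of $U$, we find that the mean is $O(1/\sigma)=O(\epsilon^2+1/N)$. Hence $\widehat\Omega-\Omega=O_P(1/N+\epsilon^2)$, and $b$ is smooth.

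\medskip\noindent\textbf{Proof of asymptotic normality.}
Let $U$ be Gaussian, $\mu=\E\omega_4(U)$ and $\omega_+=\sum_{k\ge3}\omega_k$. By symmetry, the Gaussian Poincar\'e inequality and \eqref{omega},
$$\E|\omega_3(U)|_2^2+\E|\omega_4(U)-\mu|_2^2\le C\epsilon^2/N^2.$$
The terms with $k\ge5$ sum to $O(\epsilon^3)$ on $\{\|W\|\le C\sqrt N\}$. So $\widehat\Omega=\omega_2(U)+\mu+o_P(1/N)$.

Each $U+\Omega^{1/2}G_l$ has the law of $\sqrt2U$, and $\|U\|+\max_l\|G_l\|\le C\sqrt N$ w.p.a.~1. The same bounds show that the average of $\omega_+(U+\Omega^{1/2}G_l)$ is $4\mu+o_P(1/N)$. On $\{\|W\|\le C\sqrt N\}$, the map $\omega_+$ is $C\epsilon/N$-Lipschitz. Replacing $\Omega$ by $\widehat\Omega$ therefore changes this average by $O_P(\epsilon|\widehat\Omega-\Omega|_2)=o_P(1/N)$. Given the data, the average of $\omega_2(U+\widehat\Omega^{1/2}G_l)$ has mean $\omega_2(U)+\widehat\Omega$ and variance $O_P(N^{-3})$. Consequently,
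$$\overline\Omega=2\omega_2(U)+5\mu+o_P(1/N),\qquad\widetilde\Omega=\omega_2(U)+o_P(1/N).$$

Let $\Delta=\I_Q^{-1}\nabla(\ell^\top b)(\Omega)$, so that $c\le|\Delta|_2\le C$. Up to $o_P(1/N)$, $\ell^\top(\widetilde\beta-\beta)$ is the centred version of $\langle U,Q\Delta QU\rangle/(NT)$. We have $|Q\Delta Q|_\op\le C$, and $cN\le|Q\Delta Q|_2\le CN$ because
$$cNT|\Delta|_2^2\le\tr(Q\Delta Q\Delta)\le\sqrt{NT}\,|\Delta|_2|Q\Delta Q|_2.$$
After diagonalization, Lyapunov's theorem applies to this quadratic form, whose variance is $2\tr((Q\Delta Q\Omega)^2)/(NT)^2$. Finally, $\widehat v$ is consistent since $|\widehat Q-Q|_\op=O_P(\epsilon)$.\hfill$\Box$

\subsection*{Results on singular values and null spaces}
\begin{lemma}\label{L:sv}
Fix $a,\rho$ and $\eta>0$. Let $B_1,\dots,B_r$ be nonrandom $a\times\rho$ matrices with orthonormal columns such that $|\sum_jB_jB_j^\top|_\op\le(1-\eta)N$. Let $\Lambda$ satisfy Assumption \ref{A:des} (i), and put $L=(B_1\otimes\lambda_1,\dots,B_r\otimes\lambda_r)$. Then $cNI\preceq L^\top L\preceq CNI$ w.p.a.~1.
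\end{lemma}
\textbf{Proof.}
Let $|\Lambda|_\op\le C_0\sqrt N$ w.p.a.~1. For a unit vector $x=(x_1,\dots,x_r)\in\R^{\rho r}$, let $V_x$ be the $r\times a$ matrix with rows $(B_jx_j)^\top$. Then $|V_x|_2=1$ and $|Lx|_2=|\Lambda V_x|_2$, which gives the upper bound. Taking traces in the hypothesis gives $\rho r\le aN$.

Fix $\theta\in(0,a^{-1/2})$. The constants below do not depend on $\theta$. Let $G_x=I_a+V_x^\top V_x/\theta^2$, so that $\det G_x\ge\theta^{-2}$. Partition the unit sphere into classes, whose number depends only on $a$ and $\theta$, such that $G/2\preceq G_x\preceq2G$ in each class, where $G$ is the value at one of its points. Such a class lies in the ellipsoid
$$\Big\{x:\ \sum_jx_j^\top B_j^\top G^{-1}B_jx_j\le2a\theta^2\Big\},$$
which contains the ball of radius $\theta$. By comparison of volumes, the class contains a $\theta$-net of cardinality at most
$$C^N\prod_j\det(B_j^\top G^{-1}B_j)^{-1/2}\le C^N\exp\Big(\frac12\sum_j\tr(B_jB_j^\top\log G)\Big)\le C^N(\det G)^{(1-\eta)N/2}.$$
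The first inequality is Jensen's, applied along the eigenvectors of $B_j^\top G^{-1}B_j$. The second uses $\log G\succeq0$.

For $x$ in the net, let $y_1,\dots,y_k$ be the singular values of $V_x$ which exceed $\theta$, and let $O$ collect the corresponding left singular vectors. By \citet[Theorem 1.1]{RV}, an $n$-dimensional orthogonal projection of a vector with independent coordinates of bounded density has density at most $C^n$. Thus $\Lambda O$ has density at most $C^N$, and
$$\P\big(|\Lambda V_x|_2\le(C_0+1)\theta\sqrt N\big)\le C^N\prod_{l\le k}(\theta/y_l)^N\le C^N(\det G)^{-N/2}.$$
The union bound over the net is at most $C^N\theta^{\eta N}$, which tends to zero for small $\theta$. Passing from the nets to the sphere gives $|Lx|_2\ge\theta\sqrt N$ for all unit $x$, w.p.a.~1.\hfill$\Box$

\begin{lemma}\label{L:three}
Let $L=(L^0,L^1,L^2,L^3)$ satisfy $|L|_\op\le\kappa$, and let $L^\top L$ have at most $\nu$ eigenvalues below $\kappa^{-2}$. Let $M^0$ be the projector on $\ker(L^0)^\top$ and $M^i$ the projector on $\ker(L^0,L^i)^\top$. For every square matrix $H$,
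$$|M^0HM^0|_2^2\le6\nu|H|_\op^2+C_\kappa\max_{i=1,2,3}|M^iHM^i|_2^2.$$
\end{lemma}
\textbf{Proof.}
Let $\mathcal X$ be the span of the eigenvectors of $L^\top L$ with eigenvalues at least $\kappa^{-2}$. Let $x_i(w)$ be $L^\top w$ with all blocks but the $i$th set to zero. Let $M$ be the projector on the space of $w\in\ker(L^0)^\top$ such that $x_1(w),x_2(w),x_3(w)\in\mathcal X$. Since $M^0-M$ has rank at most $3\nu$,
$$|M^0HM^0|_2^2\le|MHM|_2^2+6\nu|H|_\op^2.$$
Using the pseudoinverse, define $R_iw=(L^\top)^+x_i(Mw)$ for $i=1,2,3$, and let $R_0=M-R_1-R_2-R_3$. These maps have norm at most $1+3\kappa^2$, and $L^\top R_iw=x_i(Mw)$ and $L^\top R_0=0$. Given $i,i'\in\{0,1,2,3\}$, pick $k\in\{1,2,3\}\setminus\{i,i'\}$. Then $M^kR_i=R_i$ and $M^kR_{i'}=R_{i'}$, so $R_i^\top HR_{i'}=R_i^\top M^kHM^kR_{i'}$. These sixteen terms sum to $MHM$.\hfill$\Box$

\subsection*{Proof of Theorem \ref{T:many}.}
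Write $A(d_j)=|d_j|_2B_{uj}B_{vj}^\top$, where $B_{uj}$ and $B_{vj}$ have $\rho$ orthonormal columns. With $L_u=(B_{uj}\otimes\lambda_j)_j$ and $L_v=(B_{vj}\otimes f_j)_j$,
\begin{equation}\label{fact}
\K\Pi=\rho^{-1/2}L_u\,\mathrm{diag}(|d_j|_2I_\rho)\,L_v^\top.
\end{equation}
We claim that, for $L\in\{L_u,L_v\}$ and $M$ the projector on $\ker L^\top$, w.p.a.~1,
\begin{equation}\label{claim}
L^\top L\succeq cNI\qquad\text{and}\qquad|M(H\otimes I)M|_2^2\ge cN|H|_2^2\quad\text{for all }H.
\end{equation}

\noindent\textbf{Proof of \eqref{claim} when $\Xi=I_m$.}
We have $\sum_kA(e_k)A(e_k)^\top=(p+1)I$ and $\sum_kA(e_k)^\top A(e_k)=(m-p)I$. Hence
$$\frac1r\sum_jB_{uj}B_{uj}^\top\to\frac{p+1}mI,\qquad\frac1r\sum_jB_{vj}B_{vj}^\top\to\frac{m-p}mI.$$
As $\limsup r/\underline r<1$, Lemma \ref{L:sv} applies to $L_u$ and, with $T$ in place of $N$, to $L_v$, for some $\eta>0$. This proves the first part.

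We prove the second part for $L_u$, the other case being symmetric. Split the factors into a fixed number of batches of size at most $\eta N/4$, and let $M_{(l)}$ be the projector obtained from the first $l$ batches. We show by induction that there is $c_l>0$ such that, for each fixed $H$ with $|H|_2=1$,
$$|M_{(l)}(H\otimes I)M_{(l)}|_2^2\ge c_lN\quad\text{w.p.a.~1}.$$
This holds with $c_0=1$. Let $L^0$ consist of the first $l$ batches, and let $L^1,L^2,L^3$ be independent copies of the next. Lemma \ref{L:sv} applies to $(L^0,L^1,L^2,L^3)$ with $\eta/2$. After division by $\sqrt N$, Lemma \ref{L:three} then applies w.p.a.~1 with $\nu=0$ and a fixed $\kappa$. Put $c_{l+1}=c_l/C_\kappa$ and $\mathcal E_i=\{|M^i(H\otimes I)M^i|_2^2<c_{l+1}N\}$. Given $L^0$, these three events are independent and equally likely. Jensen's inequality yields
$$\P(\mathcal E_1)^3\le\P(\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3)\to0,$$
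which completes the induction. Since $H\mapsto|M(H\otimes I)M|_2/\sqrt N$ is $1$-Lipschitz, a finite net makes the bound uniform in $H$.

\medskip\noindent\textbf{Proof of \eqref{claim} in general.}
Let $L'$ and $M'$ be built from the $\Xi d_j$. The identity $A(\Xi x)\bigwedge^p\Xi=(\bigwedge^{p+1}\Xi)A(x)$ gives $L'=(\Gamma\otimes I)LD$, where $\Gamma$ is fixed and invertible and $D$ is block diagonal with $|D|_\op+|D^{-1}|_\op\le C$. This transfers the first part of \eqref{claim}. Moreover, $\Gamma^\top\otimes I$ maps $\ker L'^\top$ onto $\ker L^\top$. So $|M'(\Gamma H\Gamma^\top\otimes I)M'|_2\le C|M(H\otimes I)M|_2$, which transfers the second.

\medskip\noindent\textbf{Conclusion.}
By \eqref{fact} and \eqref{claim}, $q=\rho r$, $\sigma_q(\K\Pi)\ge cNs_N$, and the two projectors in \eqref{claim} are $M_u$ and $M_v$. After reordering the tensor factors, $\K\Delta\K^\top=\Theta\otimes I_N\otimes I_T$ with $|\Theta|_2=|\Delta|_2$, and
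$$\tr(Q\Delta Q\Delta)=\big|(M_u\otimes M_v)\K\Delta\K^\top(M_u\otimes M_v)\big|_2^2.$$
The matrix on the right is the image of $\Theta$ under the tensor product of the maps $H\mapsto M_z(H\otimes I)M_z$, $z=u,v$. Smallest singular values multiply under tensor products, so $\tr(Q\Delta Q\Delta)\ge cN^2|\Delta|_2^2$.\hfill$\Box$

\subsection*{Results on the Jacobian}
For given $d_j$, let $J=J(\Lambda,F)$ be the differential of $(\Lambda,F)\mapsto\Pi$. It is linear in $(\Lambda,F)$, and
$$J^\top W=\big(W(d_j)^\top\lambda_j,\ W(d_j)f_j\big)_{j\le r}.$$
For unit vectors $d_j$, we have $|J|_\op\le|\Lambda|_\op+|F|_\op$. Let $P_\alpha$ be the $2\times2\alpha$ matrix whose columns $P_{\alpha j}$ are $\lfloor\alpha\rfloor$ copies of $(1,0)^\top$, $\lfloor\alpha\rfloor$ copies of $(0,1)^\top$ and, if $\alpha$ is not an integer, one copy of $(1,1)^\top$.

\begin{lemma}\label{L:block}
Let $(\alpha,\alpha')$ be admissible. For almost all $x_1,\dots,x_{2\alpha},y_1,\dots,y_{2\alpha'}\in\R^m$, the map
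$$\mathcal B:\ W\mapsto\big((W(x_j)^\top P_{\alpha j})_{j\le2\alpha},\ (W(y_j)P_{\alpha'j})_{j\le2\alpha'}\big)$$
from $\R^m\otimes\R^2\otimes\R^2$ to $\R^{4m}$ is invertible.
\end{lemma}
\textbf{Proof.}
The determinant is a polynomial, so one example is enough. If $\mathcal BW=0$, each cell is orthogonal to $\lfloor\alpha\rfloor$ vectors attached to its row and $\lfloor\alpha'\rfloor$ vectors attached to its column. In the integer case, let these form the canonical basis.

Otherwise, use $m-3$ of them to confine every cell to $\R^3$. For the others, attach $(1,0,0)$ and $(0,1,0)$ to the two rows, and $(0,0,1)$ and $(1,1,1)$ to the two columns. Then
$$W_{\cdot11}=w_{11}(0,1,0),\quad W_{\cdot21}=w_{21}(1,0,0),\quad W_{\cdot12}=w_{12}(0,1,-1),\quad W_{\cdot22}=w_{22}(1,0,-1).$$
The column sums are orthogonal to $x_{2\alpha}$ and the row sums to $y_{2\alpha'}$. Taking $x_{2\alpha}=(1,0,1)$ forces $w_{21}=w_{12}=0$, and $y_{2\alpha'}=(0,1,1)$ forces $w_{11}=w_{22}=0$.\hfill$\Box$

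\begin{lemma}\label{L:atom}
In the design of Theorem \ref{T:all}, rescale the $d_j$ to unit length and let $r\le m\lfloor N/2\rfloor$. For each $\gamma>0$ there is $t>0$ such that, w.p.a.~1, $J^\top J/N$ has at most $\gamma N^2$ eigenvalues below $t$.
\end{lemma}
\textbf{Proof.}
By interlacing we may take $r=m\lfloor N/2\rfloor$. For fixed $t\in(0,1/2)$, let $\phi(\Lambda,F)=\log\det(tI+JJ^\top/N)$. We first show that
\begin{equation}\label{transfer}
\E_\Lambda\phi(\Lambda,F)\ge\phi(\Lambda^0,F)-rN-o(N^2),
\end{equation}
uniformly over nonrandom unit $d_j$, over $|F|_\op\le C\sqrt N$, and over $\Lambda^0$ with columns of norm at most $\sqrt N$.

Put the tensor factor indexed by individuals last, and let $\overline\tr$ be the partial trace over it, divided by $N$. With $a_j=d_j\otimes I_T$,
$$tI+JJ^\top/N=\Gamma\otimes I_N+\frac1N\sum_ja_ja_j^\top\otimes\lambda_j\lambda_j^\top,\qquad tI\preceq\Gamma\preceq CI.$$
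As in Lindeberg's method, we replace the random terms one at a time. Define recursively
\begin{gather*}
\Psi_j=\Big(\Gamma+\frac1N\sum_{l<j}a_lD_la_l^\top\Big)\otimes I_N+\frac1N\sum_{l>j}a_la_l^\top\otimes\lambda_l\lambda_l^\top,\\
R_j=a_j^\top\E[\overline\tr\,\Psi_j^{-1}]a_j,\qquad D_j=(I_T+R_j)^{-1}.
\end{gather*}
Adding the $j$th random term to $\Psi_j$ raises its log-determinant by $\log\det(I+\widehat R_j)$, where $\widehat R_j=(a_j\otimes\lambda_j)^\top\Psi_j^{-1}(a_j\otimes\lambda_j)/N$.

We have $\E|\widehat R_j-R_j|_\op\to0$ uniformly in $j$. Indeed, $\Psi_j\succeq tI$, and $\Psi_j\preceq CI$ outside an event of exponentially small probability. So $\Psi_j^{-1}$ can be replaced, with arbitrarily small error, by a fixed polynomial in $\Psi_j$. This polynomial is a sum of boundedly many terms $X\otimes w$, where $X$ is nonrandom and bounded and $w$ is a product of matrices $N^{-1}\sum_{l>j}d_{kl}d_{k'l}\lambda_l\lambda_l^\top$. Each $\lambda_j^\top w\lambda_j/N$ has mean $\E\,\tr(w)/N$ and, by the Gaussian Poincar\'e inequality, variance $O(1/N)$.

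The expected increase is therefore $-\log\det D_j+o(N)$. If we add $a_jD_ja_j^\top\otimes I_N/N$ instead, it is at most $\tr(R_jD_j)\le N$, by concavity. Summing over $j$,
$$\E_\Lambda\phi(\Lambda,F)\ge N\log\det\Big(\Gamma+\frac1N\sum_ja_jD_ja_j^\top\Big)-\sum_j\log\det D_j-rN-o(N^2).$$
For $X\succ0$ and $0\prec D\preceq I$, we have $\det(X+LL^\top)\le\det(X+LDL^\top)/\det D$. Concavity also gives $\log\det X\le N\log\det\overline\tr X$. Applied with $D=\mathrm{diag}(D_j)$ and $L=(a_j\otimes\lambda_j^0)_j/\sqrt N$, these inequalities bound $\phi(\Lambda^0,F)$ by the first two terms on the right. This proves \eqref{transfer}.

Now take $\Lambda^0=\sqrt{N/2}\,I_{\lfloor N/2\rfloor}\otimes P_{m/2}$, with a zero row added if $N$ is odd. Apply \eqref{transfer} to $\Lambda$ and then, symmetrically, to $F$. The event $|F|_\op>C\sqrt N$ contributes $o(1)$, so
$$\E\phi(\Lambda,F)\ge\E\phi(\Lambda^0,\Lambda^0)-mN^2-o(N^2).$$
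At $(\Lambda^0,\Lambda^0)$, the matrix $JJ^\top/N$ is block diagonal. All but $O(N)$ blocks have the form $\mathcal B^\top\mathcal B/2$, with $2m$ independent directions. Thus $\E\phi(\Lambda^0,\Lambda^0)=-N^2\psi(t)+O(N)$, where $\psi(t)=-\frac14\E\log\det(tI+\mathcal B^\top\mathcal B/2)$. By Lemma \ref{L:block} and bounded convergence, $\psi(t)/\log(1/t)\to0$ as $t\to0$.

Let $\nu$ be the number of eigenvalues of $JJ^\top/N$ below $t$. It bounds the same count for $J^\top J/N$, as $J$ has at least as many rows as columns. We have $\phi\le\nu\log(2t)+\tr(JJ^\top)/N$ and $\E\,\tr(JJ^\top)/N\le mN^2$. Hence
$$\limsup\frac{\E\nu}{N^2}\le\frac{\psi(t)+2m}{\log(1/(2t))}\le\frac\gamma2$$
for small $t$. Resampling one factor changes $\nu$ by $O(N)$, so $\mathrm{Var}(\nu)=O(N^3)$ by the Efron--Stein inequality.\hfill$\Box$

\subsection*{Proof of Theorem \ref{T:imp}.}
\textbf{Construction of the design.}
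Let $(\alpha,\alpha')$ attain $\overline r$. For some $\eta>0$ and large $N$, $r-\overline r\ge\eta N$. Fix an integer $g>2\vee(2m/\eta)$. Choose $2mg$ unit vectors such that any $m$ are linearly independent and any $2m$ distinct ones, in any order, make $\mathcal B$ invertible for every admissible pair. Lemma \ref{L:block} allows this.

Split the factors into $g$ groups whose sizes differ by at most one. Give each group $2m$ of the vectors, and let its $d_j$ run through them cyclically. Each vector is used $r/(2mg)+O(1)$ times. By \citet{Forster}, if any $m$ of $x_1,\dots,x_n\in\R^m$ are independent and $n\ge m$, some invertible $\Xi$ satisfies $\sum_l\Xi x_lx_l^\top\Xi^\top/|\Xi x_l|_2^2=(n/m)I_m$. So Assumption \ref{A:des} (ii) holds.

We next build $0$--$1$ matrices $\Lambda^0,F^0$, with boundedly many ones in each row and column, such that
\begin{equation}\label{gap}
|J(\Lambda^0,F^0)^\top W|_2\ge c|W|_2\quad\text{for all }W.
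\end{equation}
We may round $N$ and $T$ up to multiples of $2g$, since \eqref{gap} passes to a subpanel when $W$ is extended by zeros. Split the individuals into $g$ equal groups of pairs, and likewise the periods. All entries are zero except the following.
\begin{enumerate}[(a)]
\item Successive pairs of individuals in group $l$ receive successive runs of $2\alpha$ factors from the start of factor group $l$, with loadings $P_\alpha$.
\item Successive pairs of periods in group $l$ receive successive runs of $2\alpha'$ factors from the start of factor group $l$, with values $P_{\alpha'}$.
\item Each group has at least $\eta N/g-O(1)$ factors unused in (a) and (b). Together they contain $N/g$ disjoint runs of length $m$. The factors of the $i$th run have loading one on the $i$th individual of every group.
\end{enumerate}
Consider the block of $W$ formed by a pair of individuals and a pair of periods from different groups. By (a) and (b), it has its own $4m$ coordinates in $J^\top W$, and these are its image under one of finitely many invertible maps $\mathcal B$. This controls all such cells. By (c), $J^\top W$ also controls, for each $i$ and $t$, the sum over the groups of the cell of the $i$th individual at period $t$. Exactly one cell in each sum was not yet controlled. This proves \eqref{gap}.

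Let $\xi$ collect the entries of $(\Lambda,F)$. Take it Gaussian with identity covariance and mean $\kappa\sqrt N(\Lambda^0,F^0)$, for a large constant $\kappa$. Then Assumption \ref{A:des} (i) holds. By \eqref{gap} and linearity of $J$, the event
$$\mathcal G=\{I\preceq JJ^\top/N\preceq C_1^2I\}$$
has probability at least $1-e^{-cN}$, for some $C_1$. The means become bounded when $\Lambda$ and $F$ are multiplied on the left by discrete cosine matrices. This rotation preserves the law of the errors and the total variation distance, so we ignore it. We keep the $d_j$ of unit length and write the data as $s\Pi+U$, with $s=s_N$.

\medskip\noindent\textbf{A smooth right inverse of the Jacobian.}
Write $H=\mathcal D(J)/\sqrt N=\sum_i\xi_iH_i$. The matrix $\sum_iH_i^2$ is the expectation of $H^2$ at a standard Gaussian $\xi$, so $|\sum_iH_i^2|_\op\le C$. Let $\chi$ be odd, smooth and compactly supported, with $\chi(x)=1/x$ on $[1,C_1]$. Let $V$ be the lower left block of $\chi(H)/\sqrt N$. Then $JV=I$ on $\mathcal G$.

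By Fourier inversion and Duhamel's formula, the first two derivatives of $\chi(H)$ are integrals, against finite measures, of products $O_0H_iO_1$ and $O_0H_iO_1H_{i'}O_2$. The $O_l$ are unitary and do not depend on $i,i'$. Minkowski's inequality gives, for all $\xi$ and all matrices $X$,
$$|V|_\op^2\le\frac CN,\qquad\sum_i|(\partial_iV)X|_2^2\le\frac CN|X|_2^2,\qquad\sum_{i,i'}|\partial_i\partial_{i'}V|_2^2\le CN.$$
Let $\Delta=\Omega'-\Omega$ and $\Theta=V\Delta V^\top$. Define an array $h$ by $\langle h,W\rangle=\langle\Theta,\nabla_\xi^2\langle W,\Pi\rangle\rangle$. The Hessian here does not depend on $\xi$, and its squared norm is $2\sum_j|W(d_j)|_2^2\le2r|W|_2^2$. As all dimensions are $O(N^2)$, the product rule gives
\begin{equation}\label{sob}
|\Theta|_2+|\nabla\Theta|_2+|\nabla^2\Theta|_2+|Vh|_2+|\nabla(Vh)|_2\le C|\Delta|_2.
\end{equation}

\noindent\textbf{Integration by parts.}
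We use the standard Malliavin device of moving derivatives from the data to $\xi$. \citet{DK} apply it to the score of sums of many random rank-one tensors.

Fix a Borel set $\mathcal A$. For $\theta\in[0,1]$, let $u_\theta(W)=\P(W+(\Omega+\theta\Delta)^{1/2}G\in\mathcal A)$, with $G$ standard Gaussian. Then $\partial_\theta u_\theta=\tr(\Delta\nabla^2u_\theta)/2$. Put $w(\xi)=u_\theta(s\Pi)\in[0,1]$. On $\mathcal G$, the chain rule and $JV=I$ yield
$$\tr\big(\Delta\nabla^2u_\theta(s\Pi)\big)=s^{-2}\big(\langle\Theta,\nabla^2w\rangle-\langle Vh,\nabla w\rangle\big).$$
Both sides are bounded by a polynomial in $N$ and $|\xi|_2$, uniformly in $\mathcal A$, $\theta$ and $s\ge1$. So $\mathcal G^c$ contributes $o(1)$ to their expectations.

The adjoint $\nabla^*$ of the gradient under a Gaussian measure with identity covariance satisfies $\E|\nabla^*v|^2\le\E|v|_2^2+\E|\nabla v|_2^2$ \citep[Proposition 1.3.1]{Nualart} and $\partial_i\nabla^*v=v_i+\nabla^*\partial_iv$. Integrate by parts twice in the first term and once in the second. By \eqref{sob}, the right-hand side has expectation at most $C|\Delta|_2/s^2$ in absolute value. Integration over $\theta$ proves the bound.

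Finally, choose $\Omega,\Omega'$ with $C|\Delta|_2\le1/2$ and $b(\Omega)\ne b(\Omega')$. An estimator consistent under both would force $\mathrm{TV}(P_\Omega,P_{\Omega'})\to1$.\hfill$\Box$

\subsection*{Proof of Theorem \ref{T:all}.}
Write $Z=\tau\overline\Pi+U$, where $\overline\Pi=\sum_j\bar d_j\otimes\lambda_j\otimes f_j$.

\medskip\noindent\textbf{Proof of (i).}
Let $\mathcal V$ be the real Zariski closure of the set of arrays of rank at most $r$. It is an irreducible cone. The estimator is \eqref{est}, with $\widehat Q$ now the projector on the normal space of $\mathcal V$ at a point $\widehat\Pi\in\mathcal V$ nearest to $Z$.

Almost surely, $\overline\Pi$ is a regular point of $\mathcal V$, and the tangent space there is the range of the differential of $(\bar d,\Lambda,F)\mapsto\overline\Pi$. Indeed, each property fails only on a proper algebraic set of parameters. Let $Q$ now be the projector on the normal space at $\overline\Pi$. Near $\overline\Pi$, the nearest-point map is smooth, with differential $I-Q$ at $\overline\Pi$. For fixed $N$ and $\tau\to\infty$, it follows that $\widehat Q\to Q$ and $\widehat QZ=Z-\widehat\Pi\to QU$ almost surely.

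We can thus choose $\bar\tau_N$ so that both differences are $o_P(N^{-2})$ whenever $\tau_N\ge\bar\tau_N$. By the last paragraph of the proof of Theorem \ref{T:an}, it remains to show that, w.p.a.~1,
$$|Q\Delta Q|_2^2\ge cN^2|\Delta|_2^2\quad\text{for all symmetric }\Delta.$$
Let $M$ be the projector on $\ker J^\top$. Then $M-Q$ is a projector of rank at most $mr=O(N)$, so we may replace $Q$ by $M$. Rescaling the $d_j$ to unit length does not change $M$.

We repeat the induction in the proof of Theorem \ref{T:many}. Use a fixed number of batches, so small that $r$ plus twice the size of a batch is at most $m\lfloor N/2\rfloor$. Suppose that $|M_{(l)}\Delta M_{(l)}|_2^2\ge c_lN^2$ w.p.a.~1 for each fixed $\Delta$ with $|\Delta|_2=1$. This holds for $l=0$ with $c_0=1$. Let $L$ be the Jacobian of the first $l$ batches and three independent copies of the next, divided by $\sqrt N$. By Lemma \ref{L:atom}, Lemma \ref{L:three} applies w.p.a.~1 with $\nu\le c_lN^2/12$ and some fixed $\kappa$. Jensen's inequality then gives the bound for $l+1$, with $c_{l+1}=c_l/(2C_\kappa)$. A finite net in $\Delta$ concludes.

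\medskip\noindent\textbf{Proof of (ii).}
By \eqref{gap}, for large $N$ the differential of the polynomial map $(\bar d,\Lambda,F)\mapsto\overline\Pi$ is onto at one point, hence almost everywhere. So $\overline\Pi$ has a density. Translations are continuous in $L^1$, so for fixed $N$ the law of $\overline\Pi+U/\tau$ tends to that of $\overline\Pi$ in total variation as $\tau\to\infty$. This holds under both $\Omega$ and $\Omega'$. Choose $\bar\tau_N$ such that both distances are at most $1/N$ for $\tau\ge\bar\tau_N$.\hfill$\Box$

\end{document}
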